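# HARMONIC BALANCING: THE SPECTRAL RADIUS IN NEARLY LINEAR TIME, UP TO COMPONENTWISE BACKWARD ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $B$ be an arbitrary complex $n\times n$ matrix with $m$ nonzero entries. We give a randomized algorithm that computes, within a factor $1+\varepsilon$, the spectral radius of some complex matrix $B+\Delta$ with $|\Delta_{ij}|\le\eta|b_{ij}|$ for all $i,j$. In exact arithmetic with elementary functions, its cost is $m+n$ times a polynomial in $1/\varepsilon$, in $\ln(n/\eta)$, and in the double logarithm of the range of the entries. Nothing is assumed about the signs, the graph, or the eigenvectors of $B$. An example shows that no single diagonal similarity reduces this problem to the normwise one. We use instead a family of diagonal scalings whose logarithms are harmonic functions of the spectral parameter.

**Keywords:** Matrix Balancing, Spectral Radius, Sparse Matrices, Componentwise Backward Error, Negative-Weight Shortest Paths.

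## 1. Introduction.

The purpose of balancing a matrix $B=(b_{ij})$ is to make its eigenvalues easier to compute. Osborne [13] proposed to replace $B$ by the diagonally similar matrix $XBX^{-1}$ of least Frobenius norm. Kalantari, Khachiyan, and Shokoufandeh [10] proved that approximate balancing takes polynomial time, although the entries of $X$ may be exponentially large in $n$. Much faster balancing algorithms are now known [4], [7]. These results do not say how accurately the eigenvalues can then be found, and balancing can even do harm (Watkins [18]). We take up this question for the spectral radius $\rho(B)$.

For a sparse matrix, $O(\varepsilon^{-1}\ln(n/\eta))$ steps of the power method estimate, within a factor $1+\varepsilon$, the spectral radius of some $B+\Delta$ with $\|\Delta\|_2\le\eta\|B\|_2$. This follows from the standard pseudospectral bounds on $\|B^k\|_2$ [17]; see [16] for related work on sparse normwise perturbations. Such a guarantee can be very weak: a perturbation of norm $2^{-n}$ raises the spectral radius of a nilpotent Jordan block to $1/2$. The following measure (cf. Malyshev and Sadkane [12]) preserves zero entries and is invariant under diagonal similarity.

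**Definition 1.** For $\eta\in(0,1)$, the *componentwise pseudospectral radius* of $B$ is
$$\rho_\eta(B)=\max\{\rho(B+\Delta):\ \Delta\in\mathbb C^{n\times n},\ |\Delta_{ij}|\le\eta|b_{ij}|\text{ for all }i,j\}.$$

Let $B\neq0$ have $m$ nonzero entries, let $b_{\min}$ be the least of their moduli, and let $v=b_{\min}/\sum|b_{ij}|$. For $\varepsilon\in(0,1)$ put
$$L=L_0+\frac1\varepsilon+\ln\frac n\eta+\ln\ln\frac3v,$$
where $L_0$ is a sufficiently large absolute constant. Our main result is the following (Theorem 5):

*For every complex matrix $B$, a randomized algorithm computes in $(m+n)L^{O(1)}$ operations a number $\lambda$ which, with probability at least $1-1/(4n)$, satisfies*
$$\rho(B)\le\lambda\le(1+\varepsilon)\rho_\eta(B).\tag{1.1}$$

By continuity, (1.1) gives $\rho(B+\Delta)\le\lambda\le(1+\varepsilon)\rho(B+\Delta)$ for some $\Delta$ as in Definition 1. An *operation* is an exact arithmetic operation, a comparison, the evaluation of an elementary function, or the drawing of a uniform random number. We do not analyze rounding errors. The exponent of $L$ is large, so the result concerns complexity and is not a practical method.

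To our knowledge, the closest earlier result is that of Ahmadinejad, Jambulapati, Saberi, and Sidford [1]. Their algorithm depends only logarithmically on $\varepsilon$. However, it requires a nonnegative matrix, and its bound contains a power of the logarithm of the condition numbers of the Perron vectors. This logarithm is of order $n$ for the ill-behaved matrices of [10]. We know of no earlier nearly linear bound for (1.1).

The proof has four ingredients.

In Theorem 1 we prove that if $\rho_\eta(B)<1$, then $B$ and $(I-zB)^{-1}$ can be balanced together by a scaling whose logarithm is harmonic in $z$. Its first step is a version of Rump's theorem [15] on the componentwise distance to singularity. Frequency-dependent scalings are also standard in robust control [14].

In Theorem 2 we show that the scaled resolvent decays exponentially along the graph of $B$, in the spirit of Combes and Thomas [8].

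In Theorem 3 we show that a scaling that works on one disc yields an explicit approximate inverse on a larger circle, which becomes accurate after a small change of the scaling.

In Theorem 4 we find this change from matrix-vector products. We sample constraints, as Clarkson [6] does, and solve each sample by a nearly linear shortest path algorithm [3], [11]. Products yield only strongly correlated samples, and Lemma 3 shows that these suffice. Heuristics for balancing from products were given by Chen and Demmel [5].

Sections 2 to 5 contain these four theorems, and Section 6 combines them.

We use the following conventions. A quantity is *moderate* if it is at most $L^{O(1)}$, and $\tilde O$ hides a moderate factor. *With high probability* means with probability at least $1-e^{-CL}$, where the constant $C$ may be chosen as large as needed. The graph $G_B=(V,E)$ has $V=\{1,\dots,n\}$ and an edge $(i,j)$, possibly a loop, for each $b_{ij}\ne0$. Until the proof of Theorem 5 we assume that $G_B$ is strongly connected, so that $n\le m\le n^2$. We write
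$$R(z)=(I-zB)^{-1},\qquad \|A\|_u=\max_{i,j}|A_{ij}|e^{u_i-u_j}\quad(u\in\mathbb R^n).$$
The function $\ln\|A\|_u$ is convex in $u$, and $\|AA'\|_u\le n\|A\|_u\|A'\|_u$.

## 2. Existence of a Harmonic Balancing.

Let $M_0=2n^2/\eta$ and $M=M_0^{10/\varepsilon}$. Then $\ln M$ is moderate.

**Theorem 1.** *If $\rho_\eta(B)<1$, there is a harmonic function $w^*:\{|z|<e^{-\varepsilon/4}\}\to\mathbb R^n$ such that*
$$\|B\|_{w^*(z)}\le M,\qquad\|R(z)\|_{w^*(z)}\le M.$$

**Proof.** We first show that for $|z|=1$, every closed alternating product satisfies
$$|b_{i_1j_1}R_{j_1i_2}\,b_{i_2j_2}R_{j_2i_3}\cdots b_{i_qj_q}R_{j_qi_1}|\le(n/\eta)^q.\tag{2.1}$$
For edges $e=(i,j)$ and $e'=(i',j')$, let $Z_{ee'}=\eta z\,b_{ij}R_{ji'}$. If (2.1) fails, some simple cycle of entries of $Z$ has geometric mean modulus $C>n$. Restrict $Z$ to the indices of this cycle, and apply a positive diagonal similarity that gives each entry of the cycle the modulus $C$.

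Let $x$ have independent coordinates, uniform in the unit disc. Each coordinate of $Zx$ has modulus below $1$ with probability at most $C^{-2}<1/m$. Hence $|Zx|\ge|x|$ coordinatewise for some $x\ne0$. Undoing the similarity and extending $x$ by zeros, we obtain $x_e=\delta_e(Zx)_e$ for all $e\in E$, with $|\delta_e|\le1$.

Put $\Delta_{ij}=\eta\delta_{(i,j)}b_{ij}$, $\ p_i=\sum_jx_{(i,j)}$, and $y=Rp$. Then $x_{(i,j)}=z\Delta_{ij}y_j$. Thus $y\neq0$ and $(I-zB)y=p=z\Delta y$. This contradicts $\rho_\eta(B)<1$ and proves (2.1).

The identity $R=I+zBR$ and (2.1) give, on the unit circle,
$$|R_{jj}|\le M_0,\qquad |R_{ij}|\le n\max_l|b_{il}R_{lj}|\quad(i\ne j).\tag{2.2}$$
Let $f(z)$ be a product of $q$ factors along a cycle of indices, each factor being an entry of $B$ or an off-diagonal entry of $R(z)$. Apply (2.2) to the factors of the second kind, and insert $R_{jj}$ after each factor $b_{ij}$ of the first kind. By (2.1),
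$$\ln|f|\le q\ln M_0+\sum\ln\frac{M_0}{|R_{jj}|}\qquad(|z|=1),$$
where the sum is over the inserted entries. Each summand is nonnegative. Since $R_{jj}(0)=1$, Jensen's formula shows that its mean is at most $\ln M_0$. The Poisson kernel at radius $r=e^{-\varepsilon/4}$ is at most $(1+r)/(1-r)$, and $\ln|f|$ is subharmonic. Therefore
$$\ln|f(z)|\le\frac{2q\ln M_0}{1-r}\le q\ln M\qquad(|z|=r).$$
Also $|R_{jj}(z)|\le M_0$ there, by the maximum principle.

For $|z|=r$, it follows that the matrix with entries $\max(|b_{ij}|,|R_{ij}(z)|)/M$ has no cycle product above $1$. Let $e^{-u_i(z)}$ be its largest product along a walk starting at $i$, the empty walk included. The maximum is attained on a simple path, so $u(z)$ is continuous. By construction $\|B\|_{u(z)}\le M$ and $\|R(z)\|_{u(z)}\le M$.

Let $w^*$ be the Poisson extension of $u$. Both bounds extend to the disc, since $w_i^*-w_j^*$ is harmonic and $\ln|R_{ij}|$ is subharmonic. □

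The scaling must in general depend on $z$. Let $n=4q$, with vertices $a_t,c_t$ indexed by $t$ modulo $2q$, and let the nonzero entries be
$$b_{a_ta_{t+1}}=b_{a_tc_t}=\tfrac35,\qquad b_{c_ta_{t+1}}=\begin{cases}+1,&0\le t<q,\\-1,&q\le t<2q.\end{cases}$$
The equation $y=zBy$ reduces to $y_{a_t}=\frac35z(1\pm z)\,y_{a_{t+1}}$. For $|z|\le1$ and $\eta\le0.01$, a componentwise perturbation changes each factor $1\pm z$ by at most $0.04$. The product of two multipliers of opposite types then has modulus at most $0.36\,(|1-z^2|+0.17)<0.8$. Hence $\rho_\eta(B)<1$.

On the other hand, $R_{a_0a_q}(0.95)$ and $R_{a_qa_0}(-0.95)$ both have modulus at least $\frac12(0.6\cdot0.95\cdot1.95)^q>\frac12(1.1)^q$. Their product is invariant under diagonal similarity. So for *every* invertible diagonal $X$, a perturbation of $XBX^{-1}$ of norm below $3(1.1)^{-q}$ creates one of the eigenvalues $\pm20/19$. Thus no choice of $X$ turns a normwise guarantee into (1.1), unless the normwise error is exponentially small.

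## 3. Bounds on the Scaled Resolvent.

For $(i,j)\in E$ let $\ell_{ij}=\lceil\ln(M/|b_{ij}|)\rceil$. Put $a=\ln(2e^2nM)$.

**Definition 2.** A vector is *admissible* if it belongs to the polyhedron
$$\Omega=\{u\in\mathbb R^n:\ u_i-u_j\le\ell_{ij}\text{ for all }(i,j)\in E\}.$$
For $u\in\Omega$, give each edge $(p,q)$ the length $1+\ell_{pq}-u_p+u_q\ge1$. Let $h_{ij}(u)$ be the resulting distance from $i$ to $j$.

The values of $w^*$ are admissible. The function $h_{ij}$ is nonnegative on $\Omega$, and
$$h_{ij}(u)+u_i-u_j\ \text{ does not depend on }u.\tag{3.1}$$
In particular $h_{ij}$ is affine. If $w(z)$ is harmonic with values in $\Omega$, then $h_{ij}(w(z))$ is a nonnegative harmonic function.

We use Harnack's inequalities in the following form. If $h\ge0$ is harmonic in $|z|<S$, if $0<\delta\le1$, and if $|z|,|z'|\le Se^{-\delta}$, then
$$h(z')\ge(\delta/3)^2h(z),\qquad|\nabla h(z)|\le\frac{3h(z)}{\delta S}.\tag{3.2}$$

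To a harmonic $w$ on a disc we associate an analytic diagonal matrix $X(z)$ with $|X_{ii}(z)|=e^{w_i(z)}$. Near $z=0$ we write
$$F(z)=X(z)R(z)X(z)^{-1}=\sum_{t\ge0}F_tz^t.\tag{3.3}$$

**Lemma 1.** *Let $w:\{|z|<S\}\to\Omega$ be harmonic, and let $r<S\le1$. Then*
$$|(F_t)_{ij}|\,r^t\le\exp\Big(at-\min_{|z|=r}h_{ij}(w(z))\Big).$$

**Proof.** Under an admissible scaling, an edge of length $d$ carries an entry of modulus at most $e^2Me^{-d}$. Summing over walks, we get
$$|(B^l)_{ij}|e^{u_i-u_j}\le(e^2nM)^le^{-h_{ij}(u)}\qquad(u\in\Omega).\tag{3.4}$$
Now $F_t$ is also the $t$-th Taylor coefficient of $X(z)\big(\sum_{l\le t}z^lB^l\big)X(z)^{-1}$, and $\sum_{l\le t}(e^2nM)^l\le e^{at}$. The lemma follows from Cauchy's estimate. □

From now on $c>0$ is a sufficiently small absolute constant, and
$$\mu=c\varepsilon^3/a,\qquad M_1=17M/\varepsilon.$$

**Theorem 2.** *If $\rho_\eta(B)<1$, then for $|z|\le e^{-\varepsilon/2}$ and all $i,j$,*
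$$|R_{ij}(z)|\,e^{w_i^*(z)-w_j^*(z)}\le M_1\exp\big(-4\mu\,h_{ij}(w^*(z))\big).$$

**Proof.** Take $w=w^*$ in (3.3). Let $r=e^{-3\varepsilon/8}$ and $h=h_{ij}(w^*(z))$. By Theorem 1, $|(F_t)_{ij}|r^t\le M$. By Lemma 1 and (3.2), the same quantity is at most $\exp(at-(\varepsilon/24)^2h)$. The geometric mean of these bounds, with weight $\varepsilon/(16a)$ on the second, is at most $M\exp(\varepsilon t/16-4\mu h)$. Multiply by $(|z|/r)^t\le e^{-\varepsilon t/8}$ and sum over $t$. □

## 4. A Sensitivity Theorem for the Radius.

We fix the remaining parameters in the following order:
$$\sigma_0=c\mu\varepsilon,\quad \sigma=c\mu\sigma_0,\quad\gamma=\Big(\frac\sigma6\Big)^2,\quad\Lambda=\frac{10a}{\gamma\mu},\quad\Lambda'=\frac{12\Lambda}{\gamma\sigma},\quad\beta_0=c\mu\sigma\varepsilon^2,$$
$$\theta=\frac{c\beta_0}{\Lambda'^2},\quad\beta=\beta_0\theta,\quad M_2=M_1e^{L^3/\theta},\quad M_3=M_2e^{-L^3},\quad k=\Big\lceil\frac{16\ln M_2}\beta\Big\rceil.$$
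The numbers $1/\beta$, $\ln M_2$, and $k$ are moderate, and $M_3=M_2^{1-\theta}M_1^\theta$. One stage of the algorithm will multiply the radius by $e^\beta$ and replace a fraction $\theta$ of the scaling. The gain is linear in $\theta$, while the errors will be quadratic.

Divide the unit circle into $\lceil2\pi/\sigma_0\rceil$ equal arcs. Let $\omega_g(z)$ be the harmonic measure of the $g$-th arc, seen from $z$. Thus $\omega_g\ge0$ and $\sum_g\omega_g=1$.

**Definition 3.** A *certificate of radius $s$* is a family $(u^g)$ of admissible vectors, one for each arc, with the following property. Put $S=se^\sigma$ and
$$w(z)=\sum_g\omega_g(z/S)\,u^g\qquad(|z|<S).$$
Then for all $|z|\le s$, the matrix $I-zB$ is invertible and $\|R(z)\|_{w(z)}\le M_2$.

Fix a certificate of radius $s\le e^{-\varepsilon}$, and define $F$ by (3.3). Let $J$ be a binomial random variable with parameters $k$ and $1/2$. We form the Euler sum of the series of $F$, the corresponding approximate inverse, and its residual:
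$$T(z)=\sum_{t=0}^k\Pr(J\ge t)F_tz^t,\qquad P=X^{-1}TX,\qquad Q(z)=I-(I-zB)P(z).$$
All three are analytic in $|z|<S$.

**Lemma 2.** *Let $|z|\le se^{\sigma/2}$. A product of $P(z)$ or $Q(z)$ with a vector costs $\tilde O(m)$ operations. For every $y\in(1-\theta)w(z)+\theta\Omega$, both $\|P(z)\|_y$ and $\|Q(z)\|_y$ are at most $e^{4ak}$.*

**Proof.** The function $\omega_g(z)$ is the real part of the integral of $(e^{i\alpha}+z)/(2\pi(e^{i\alpha}-z))$ over its arc. This integral is an elementary function with explicit Taylor coefficients. Hence the first $k$ Taylor coefficients $B_l$ of the sparse matrix $X(z)BX(z)^{-1}$ can be found in $\tilde O(m)$ operations. The recurrence $F_tx=\sum_{l<t}B_lF_{t-1-l}x$, with $F_0=I$, proves the first claim.

By Lemma 1 with $r=se^{\sigma/2}$, and by (3.2),
$$|T_{ij}(z)|\le(k+1)\exp\big(ak-\gamma h_{ij}(w(z))\big).\tag{4.1}$$
By (3.1), passing from the scaling $w(z)$ to $y$ multiplies this entry by at most $\exp(\theta h_{ij}(w(z)))$. Since $\theta\le\gamma$, we get $\|P\|_y\le e^{2ak}$. Since $y$ is admissible, $\|Q\|_y\le1+e^a\|P\|_y\le e^{4ak}$. □

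**Theorem 3.** *Suppose that $\rho_\eta(B)<1$. Let $|\zeta|=se^\beta$ and*
$$y\in(1-\theta)w(\zeta)+\theta\big((1-\mu)w^*(\zeta)+\mu\Omega\big).$$
*Then $\|P(\zeta)\|_y\le2M_3$ and $\|Q(\zeta)\|_y\le1/M_2$.*

**Proof.** Since $Q=(I-\zeta B)(R-P)$ and $e^a\le M_2$, it suffices to show that
$$\|R(\zeta)\|_y\le M_3,\qquad\|R(\zeta)-P(\zeta)\|_y\le M_2^{-2}.\tag{4.2}$$
Fix $i,j$, and write
$$f=F_{ij},\qquad h=h_{ij}(w(\cdot)),\qquad h^*=h_{ij}(w^*(\cdot)),\qquad\varphi=\theta h-\theta(1-\mu)h^*.$$
By (3.1), passing from $w(\zeta)$ to $y$ multiplies the $(i,j)$ entry by at most $e^{\varphi(\zeta)}$.

We have $S\le e^{-\varepsilon/2}$. So $f$ is analytic in $|z|<S$, and there Theorem 2 gives
$$\ln|f|\le\ln M_1+(1-4\mu)h^*-h.\tag{4.3}$$
Let $H$ be the maximum of $h^*$ on $|z|\le e^{-\varepsilon/2}$. By (3.2), $H\le(12/\varepsilon)^2h^*(z)$ throughout that disc. We have $\ln|f|\le\ln M_2+H$ for $|z|<S$, and $\ln|f|\le\ln M_2$ for $|z|\le s$. For $|z|\le se^{2\beta}$, the three circles theorem therefore gives
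$$\ln|f(z)|\le\ln M_2+\frac{2\beta}\sigma H\le\ln M_2+\theta\mu h^*(z).$$
Averaging this with (4.3), with weights $1-\theta$ and $\theta$, we obtain
$$\ln|f(z)|+\varphi(z)\le\ln M_3-2\theta\mu h^*(z)\qquad(|z|\le se^{2\beta}).\tag{4.4}$$
This proves the first part of (4.2). For the second part let $D=h(\zeta)+h^*(\zeta)$.

*Case 1: $D\ge\Lambda k$.* We show that $f$ and $T_{ij}$ are separately small at $\zeta$. Use (4.3) if $h(\zeta)\ge4h^*(\zeta)$, and (4.4) otherwise. In both cases
$$\ln|f(\zeta)|+\varphi(\zeta)\le\ln M_2-\theta\mu D/5\le\ln M_2-\beta k.$$
Cauchy's estimate on $|z|=s$ gives $|T_{ij}(\zeta)|\le(k+1)M_2e^{\beta k}$. Take the geometric mean of this bound and (4.1), with weight $2\theta/\gamma$ on the latter. We find
$$|T_{ij}(\zeta)|e^{\varphi(\zeta)}\le(k+1)M_2\exp\Big(\beta k+\frac{2\theta ak}\gamma-\frac{\theta D}2\Big)\le(k+1)M_2e^{-\beta k}.$$

*Case 2: $D<\Lambda k$.* Put $x=e^{-\beta+i\alpha}$ with $|\alpha|\le\pi$. We have $f(\zeta)-T_{ij}(\zeta)=\mathbb E\sum_{t>J}(F_t)_{ij}\zeta^t$. Cauchy's formula on the circle of radius $se^{2\beta}$ turns this into
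$$f(\zeta)-T_{ij}(\zeta)=\frac1{2\pi}\int_{-\pi}^\pi f(\zeta/x)\,\frac x{1-x}\Big(\frac{1+x}2\Big)^kd\alpha.$$
Here $|x/(1-x)|\le1/\beta$, and
$$\Big|\frac{1+x}2\Big|^2=\Big(\frac{1+e^{-\beta}}2\Big)^2-e^{-\beta}\sin^2\frac\alpha2\le\exp\Big(-\frac{2\beta}3-\frac{\alpha^2}{15}\Big).$$
By (3.2), on $|z|\le se^{\sigma/2}$ both $h$ and $h^*$ are at most $\Lambda k/\gamma$, and their gradients are at most $6\Lambda k/(\gamma\sigma S)$. Hence
$$|\varphi(\zeta)-\varphi(\zeta/x)|\le\theta\Lambda'k(|\alpha|+\beta).$$
Applying (4.4) at $\zeta/x$, we get
$$|f(\zeta)-T_{ij}(\zeta)|e^{\varphi(\zeta)}\le\frac{M_2}\beta\max_\alpha\exp\Big(k\Big[\theta\Lambda'(|\alpha|+\beta)-\frac\beta3-\frac{\alpha^2}{30}\Big]\Big).$$
The bracket is at most $\theta\Lambda'\beta+8\theta^2\Lambda'^2-\beta/3\le(9c-1/3)\beta\le-\beta/4$.

In either case the scaled error is at most $(k+2+1/\beta)M_2e^{-\beta k/4}$. Now $e^{-\beta k/4}\le M_2^{-4}$, and the first factor, being moderate, is at most $M_2$. This proves (4.2). □

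## 5. Balancing a Matrix Known Only Through Products.

The matrices $P$ and $Q$ may be dense, so we cannot afford to form them. In this section we assume that $\Omega\ne\emptyset$ and that $W=n\max|\ell_{ij}|$ is at most $e^{O(L)}$.

We use the following result of Li [11]; the first, randomized, bound of this kind is in [3]. *In a digraph with $n$ vertices, $m$ edges, and integer weights at least $-W$, one can deterministically compute single-source distances, or find a negative cycle, in time $O((m+n\log\log n)\log(nW)\log^3n)$.*

**Theorem 4.** *Let $A$ be an $n'\times n$ matrix, $n'=\tilde O(n)$, whose product with a vector costs $\tilde O(m)$ operations. Let each row $r$ be assigned a vertex $i(r)$. For $0<\tau\le1$ put*
$$\Psi(u)=\ln\max_{r,j}|A_{rj}|e^{\tau(u_{i(r)}-u_j)}.$$
*Suppose that $\Psi\le K$ on $\Omega$, where $K\ge1$ and $1/\tau$ are moderate. There is an algorithm that, in $\tilde O(m)$ operations, either reports failure or returns a vector $u\in\Omega$. If $\Psi\le0$ somewhere on $\Omega$, then with high probability it returns a vector with $\Psi(u)\le O(L^2)$.*

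The proof rests on two lemmas. In the first, all the edges entering a vertex are sampled by a single random number.

**Lemma 3.** *Consider a digraph on $V$ with integer weights and no negative cycle. Let $Y_1,\dots,Y_n$ be independent and uniform in $[0,1]$. Some edges are permanent. Every other edge, with head $j$, is retained exactly when $Y_j$ is at most a threshold attached to that edge. Let $U_i$ be the least weight of a walk from $i$, possibly empty, in the resulting graph.*

*Fix $i$ and a set of nonpermanent edges $(i,j)$ with distinct heads, weights $d_j$, and thresholds $q_j\in[0,1]$. Suppose that $U_i\le U_j+d_j+K_1$ always holds for these edges, where $K_1$ is a positive integer. Then*
$$\mathbb E\sum_{j:\,U_i>U_j+d_j}q_j\le\Big(K_1\sum_jq_j\Big)^{1/2}.$$

**Proof.** A simple path from $j$ never enters $j$. So $U_j$ does not depend on $Y_j$.

Let $j\ne l$, and fix all variables except $Y_j$ and $Y_l$. We claim that at least one of $U_j,U_l$ is then constant. Let $U_j^0,U_l^0$ be their values when all nonpermanent edges entering $j$ or $l$ are deleted. If $U_j<U_j^0$ for some outcome, a shortest simple path from $j$ passes through $l$, and afterwards it enters neither $j$ nor $l$. Thus $U_j^0>\operatorname{dist}(j,l)+U_l^0$, with the distance taken in the full graph. This inequality and the symmetric one would together give a negative cycle. The claim follows.

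For each integer $x$ put
$$Z_x=\sum_j\mathbf 1[U_j+d_j=x]\,\big(\mathbf 1[Y_j\le q_j]-q_j\big).$$
The terms with indices $j\ne l$ are orthogonal. Indeed, condition on the other variables, and suppose that $U_l$ is the constant one. In the product of the two terms, only the centered factor $\mathbf 1[Y_j\le q_j]-q_j$ then depends on $Y_j$. Consequently
$$\sum_x\mathbb EZ_x^2=\sum_jq_j(1-q_j).$$

If $x<U_i$, no edge with $U_j+d_j=x$ is retained, so $-Z_x$ is the sum of the thresholds of those edges. The sum in the lemma therefore equals $\sum_{x=U_i-K_1}^{U_i-1}|Z_x|$, which is at most $(K_1\sum_xZ_x^2)^{1/2}$. Jensen's inequality completes the proof. □

The second lemma uses standard sketching techniques (cf. [2], [9]). We ignore pairs with $A_{rj}=0$. For $u\in\Omega$ and $\xi\in[0,1]$, define
$$A^u_{rj}=A_{rj}e^{\tau(u_{i(r)}-u_j)},\qquad f_{rj}=|A^u_{rj}|^{1/L},\qquad f_r=\sum_jf_{rj},$$
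$$d_{rj}=\min\big\{W,\ \lceil\xi-\tau^{-1}\ln|A_{rj}|\rceil\big\}.$$

**Lemma 4.** *With high probability, each of the following can be done in $\tilde O(m)$ operations.*

(i): *Compute numbers $g_r$ with $f_r\le g_r\le O(f_r)$.*

(ii): *Given such numbers, a moderate $\Gamma\ge L$, and independent $\xi,Y_1,\dots,Y_n$ uniform in $[0,1]$, list exactly the pairs $(r,j)$ with $Y_j\le\Gamma f_{rj}/g_r$, together with their weights $d_{rj}$.*

**Proof.** (i) Multiply $A^u$ by the vector with coordinates $z_jE_j^{-L}$. Here the $z_j$ are uniform in the unit disc, the $E_j$ are standard exponential, and all are independent. With probability at least $15/16$, the modulus of the $r$-th output lies between $1/4$ and $n$ times $(\max_jf_{rj}/E_j)^L$. The maximum is distributed as $f_r/E_1$, and $n^{1/L}\le e$. So with probability at least $3/4$, the $L$-th root of this modulus is within a constant factor of $f_r$. Take medians over $O(L)$ trials and multiply by a constant.

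(ii) We must find the entries of modulus at least $1$ in the matrix
$$\hat A_{rj}=A^u_{rj}\big(\Gamma/(g_rY_j)\big)^L.$$
Call an entry *large* if its modulus exceeds $e^{-CL}$, where $C$ is a large constant. Within a row these events are independent, and their expected number is at most $e^C\Gamma$. So with high probability each row has at most $\Gamma'=O(\Gamma)$ large entries.

Hash the columns at random into $10\Gamma'$ buckets. Multiply $\hat A$ by the indicator vector of each bucket. For each binary digit, multiply it also by the indicator of those columns of the bucket whose index has that digit equal to $1$.

For a given pair $(r,j)$, with probability at least $0.9$ the bucket of $j$ contains no other large entry of row $r$. The bucket sum then equals $\hat A_{rj}$ up to $ne^{-CL}$. If moreover $|\hat A_{rj}|\ge1$, the digit sums identify $j$. After $O(L)$ repetitions we have, for each row, a list of moderate length containing all the required columns. Medians of the real and imaginary parts of the bucket sums give the listed entries up to $2ne^{-CL}$.

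This error matters only if $|\hat A_{rj}|$ is that close to $1$, or if $\xi-\tau^{-1}\ln|A_{rj}|$ is within $O(\tau^{-1}ne^{-CL})$ of an integer. Since $Y_j$ and $\xi$ are uniform, with high probability neither happens for any pair. The rounding is done by binary search. □

**Proof of Theorem 4.** Let $K_1=\lceil K/\tau\rceil+2$ and $t=1/K_1$. Start from any $u\in\Omega$, found by shortest paths, and repeat the following step $\lceil K_1\ln K_1\rceil$ times.

Apply Lemma 4 with fresh randomness and with $\Gamma$ a large constant multiple of $LK_1^5$. Form the graph whose permanent edges are those of $G_B$, with weights $\ell_{ij}$. For each listed pair add an edge $(i(r),j)$ of weight $d_{rj}$. Compute the vector $U$ of Lemma 3, which is admissible. Replace $u$ by $(1-t)u+tU$.

We report failure if a negative cycle appears or the budget of $\tilde O(m)$ operations is exceeded.

Suppose now that $\Psi\le0$ at some point of $\Omega$. That point satisfies all the inequalities $u_{i(r)}-u_j\le d_{rj}$, so even the full graph has no negative cycle. We analyze the ideal process in which Lemma 4 never fails. The actual process agrees with it with high probability.

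Let $\Phi=\sum_{r,j}f_{rj}$. Call a pair *violated* if $U_{i(r)}-U_j>d_{rj}$, and let $\Phi_0$ be the part of $\Phi$ due to the violated pairs. Since $\Psi(U)\le K$ and $U_i-U_j\le W$, no violation exceeds $K_1$. A violated pair was not listed, so its threshold $\min(1,\Gamma f_{rj}/g_r)$ equals $\Gamma f_{rj}/g_r$. The thresholds of a row sum to at most $\Gamma$. Applying Lemma 3 to each row gives
$$\mathbb E\,\Phi_0\le\sum_rg_r\sqrt{K_1/\Gamma}\le(t/3)^2\,\Phi.$$

At the point $U$, the term $f_{rj}$ is at most $e$ for a pair that is not violated, and at most $e^K$ for any pair. By Hölder's inequality, the new value $\Phi'$ satisfies
$$\Phi'\le(enn')^t\big(\Phi^{1-t}+e\,\Phi_0^{1-t}\big).$$
Since $t\le1/2$, Jensen's inequality yields $\mathbb E\Phi'\le(e^2nn')^t(\mathbb E\Phi)^{1-t}$. Initially $\Phi\le nn'e^K$, so at the end $\mathbb E\Phi\le e^3nn'$. By Markov's inequality, $\Phi\le e^{O(L)}$ with high probability. Hence $\Psi(u)\le L\ln\Phi\le O(L^2)$. □

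## 6. Nearly Linear Time Solvability of the Spectral Radius Problem.

We keep the assumptions of Section 5. Theorem 4 supplies a good vector for each arc, but the harmonic extension mixes in vectors from distant arcs. We remove their effect by a geometric series of corrections.

**Lemma 5.** *Given a certificate of radius $s\le e^{-\varepsilon}$, there is an algorithm that in $\tilde O(m)$ operations either rejects or returns a family of admissible vectors. With high probability, any family returned is a certificate of radius $se^\beta$. If $\rho_\eta(B)<1$, then with high probability the algorithm does not reject.*

**Proof.** Put $s'=se^\beta$ and $\omega_g'(z)=\omega_g(z/(s'e^\sigma))$. Choose $N=\lceil24ak/\sigma\rceil$ equally spaced *test points* on the circle $|z|=s'$. For a test point $\zeta$ and $u\in\Omega$, define
$$\Psi_\zeta(u)=\ln\max\Big\{\frac{\|P(\zeta)\|_y}{2M_3},\ M_2\|Q(\zeta)\|_y\Big\},\qquad y=(1-\theta)w(\zeta)+\theta u.$$
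This function is convex. By Lemma 2 it is at most $K=5ak$.

Call an arc *near* $\zeta$ if its midpoint is within angle $\sigma_0$ of $\zeta$. Put $\kappa=\mu/2$. By the formula for the Poisson kernel, the arcs that are not near $\zeta$ have total weight
$$\sum\omega_g'(\zeta)=O(\sigma/\sigma_0)\le\kappa/2.\tag{6.1}$$

Suppose for the moment that $\rho_\eta(B)<1$. Let $\zeta_g$ be the point of modulus $s'$ in the direction of the midpoint of arc $g$. Apply the gradient bound (3.2) to the functions $\ell_{ij}-w_i^*+w_j^*$. It shows that $w^*(\zeta_g)\in(1-\kappa)w^*(\zeta)+\kappa\Omega$ whenever $g$ is near $\zeta$. Since $(1-\kappa)^2\ge1-\mu$, Theorem 3 gives
$$\Psi_\zeta\big(\kappa x+(1-\kappa)w^*(\zeta_g)\big)\le0\qquad(x\in\Omega,\ g\text{ near }\zeta).\tag{6.2}$$

*The new family.* Let $p=\lceil\log_2K\rceil$, $\ \delta_l=2^{-l}\delta_0$, and $\pi_l=\delta_l(1-\kappa)/\kappa$. We determine $\delta_0$ by the equation $\delta_0+\sum_{l<p}\pi_l=\theta$, so that $\delta_0\ge\theta\kappa/2$.

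For $|z|\le se^{\sigma/2}$, (3.2) gives
$$\omega_g'(z)\ge(1-6\beta/\sigma)\,\omega_g(z/S)\ge(1-\delta_0)\,\omega_g(z/S).$$
Since $(1-\theta+\delta_0)(1-\delta_0)\ge1-\theta$, we can write
$$(1-\theta+\delta_0)\sum_g\omega_g'(z)u^g=(1-\theta)w(z)+\delta_0x_z^0,\qquad x_z^0\in\Omega.\tag{6.3}$$

We now perform rounds $l=0,\dots,p-1$. Round $l$ starts with a known vector $x_\zeta^l\in\Omega$ for each test point. For each arc $g$, apply Theorem 4 to the function
$$\Psi(u)=\max_{\zeta\text{ near }g}\Psi_\zeta\big(\kappa x_\zeta^l+(1-\kappa)u\big).$$
It has the required form, with $\tau=\theta(1-\kappa)$ and with $A$ a stack of diagonally scaled copies of the matrices $P(\zeta)$ and $Q(\zeta)$. Reject if a failure is reported. Otherwise call the result $u^{g,l}$, and put $y_\zeta^{g,l}=\kappa x_\zeta^l+(1-\kappa)u^{g,l}$.

Let $y_\zeta^l$ be the average of the $y_\zeta^{g,l}$ over the arcs near $\zeta$, with weights proportional to $\omega_g'(\zeta)$. By (6.1), the identity
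$$\delta_lx_\zeta^l+\pi_l\sum_g\omega_g'(\zeta)u^{g,l}=\frac{\delta_l}\kappa\sum_g\omega_g'(\zeta)y_\zeta^{g,l}=\Big(\frac{\delta_l}\kappa-\delta_{l+1}\Big)y_\zeta^l+\delta_{l+1}x_\zeta^{l+1}\tag{6.4}$$
defines $x_\zeta^{l+1}$ as a convex combination of admissible vectors.

After the last round, set
$$\bar u^g=(1-\theta+\delta_0)u^g+\sum_{l<p}\pi_lu^{g,l}\in\Omega,\qquad\bar w(z)=\sum_g\omega_g'(z)\bar u^g.$$
By (6.3), for $|z|\le se^{\sigma/2}$ we have $\bar w(z)=(1-\theta)w(z)+\theta u_z$ with $u_z\in\Omega$.

*The test.* Summing (6.4) over $l$ shows that $u_\zeta$ is a convex combination of $y_\zeta^0,\dots,y_\zeta^{p-1}$ and $x_\zeta^p$. The last vector has weight at most $1/K$. If $\rho_\eta(B)<1$, then (6.2), Theorem 4, and convexity show that with high probability
$$\Psi_\zeta(u_\zeta)\le C_1L^2\quad\text{for every test point }\zeta,\tag{6.5}$$
where $C_1$ is an absolute constant.

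We check (6.5) by multiplying each scaled matrix by a random vector with coordinates uniform in the unit disc. With high probability the largest output lies between $e^{-O(L)}$ and $n$ times the largest entry. We reject if the outputs prove (6.5) false, and otherwise return $(\bar u^g)$.

*Correctness.* We no longer assume that $\rho_\eta(B)<1$. With high probability, passing the test implies $\Psi_\zeta(u_\zeta)\le O(L^2)$ at all test points.

Let $\bar X$ be the analytic scaling associated with $\bar w$. Let $f(z)=\sum f_t(z/s')^t$ be an entry of $\bar XP\bar X^{-1}$ or of $\bar XQ\bar X^{-1}$. By Lemma 2 and Cauchy's estimate, $|f_t|\le e^{4ak-\sigma t/4}$. The discrete Fourier transform over the test points therefore gives
$$\max_{|z|\le s'}|f(z)|\le N\max_\zeta|f(\zeta)|+2\sum_{t\ge N}|f_t|\le N\max_\zeta|f(\zeta)|+\frac1{M_2}.$$
As $L\ge L_0$, it follows that on the whole disc $|z|\le s'$,
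$$\|P(z)\|_{\bar w(z)}\le M_3e^{O(L^2)}\le\frac{M_2}2,\qquad\|Q(z)\|_{\bar w(z)}\le\frac{e^{O(L^2)}}{M_2}\le\frac1{2n}.$$
Thus $(I-zB)P=I-Q$ is invertible, and $R=P\sum_{t\ge0}Q^t$ satisfies $\|R(z)\|_{\bar w(z)}\le M_2$. □

**Theorem 5.** *Let $B\ne0$ be any complex $n\times n$ matrix with $m$ nonzero entries, and let $\varepsilon,\eta\in(0,1)$. In*
$$(m+n)\Big(2+\frac1\varepsilon+\ln\frac n\eta+\ln\ln\frac3v\Big)^{O(1)}$$
*operations, a randomized algorithm computes a number $\lambda$ which, with probability at least $1-1/(4n)$, satisfies $\rho(B)\le\lambda\le(1+\varepsilon)\rho_\eta(B)$.*

**Proof.** Both $\rho$ and $\rho_\eta$ are maxima over the strongly connected components of $G_B$, and a component without edges contributes $0$. We treat the other components separately, each with the value of $L$ belonging to the whole matrix. So let $G_B$ be strongly connected.

Consider the following test. Reject if $\Omega$ is empty. Otherwise assign one admissible vector to all the arcs. By (3.4), this is a certificate of radius $e^{-a}$. Apply Lemma 5 repeatedly, and accept as soon as the radius reaches $e^{-\varepsilon}$. There are at most $\lceil a/\beta\rceil$ stages, so the test costs $\tilde O(m)$ operations. Applied to $B/t$, with high probability it accepts if $\rho_\eta(B)<t$, and it accepts only if $\rho(B)<e^\varepsilon t$.

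Since $G_B$ contains a cycle, Theorem 1 gives $b_{\min}\le Mt$ for every $t>\rho_\eta(B)$. Hence
$$t_-:=b_{\min}/M\ \le\ \rho_\eta(B)\ <\ 3\sum|b_{ij}|=:t_+.$$
For $t$ in this range, $B/t$ satisfies the bound on $W$ assumed in Section 5.

Now bisect on a logarithmic scale, lowering $t_+$ after an acceptance and raising $t_-$ after a rejection. The inequalities $t_-\le\rho_\eta(B)$ and $\rho(B)\le e^\varepsilon t_+$ are preserved. After $O(L)$ tests we have $t_+\le e^\varepsilon t_-$. Then $\lambda=e^\varepsilon t_+$ satisfies $\rho(B)\le\lambda\le e^{2\varepsilon}\rho_\eta(B)$. It remains to replace $\varepsilon$ by $\varepsilon/3$ and to add up the $e^{O(L)}$ failure probabilities. □

**Corollary 1.** *Let $\chi\ge1$ be given. Suppose that for some unknown invertible diagonal $X$, the matrix $XBX^{-1}$ has a basis of eigenvectors with spectral condition number at most $\chi$. Then $\rho(B)$ itself can be computed within a factor $1+\varepsilon$, with the probability stated in Theorem 5. The number of operations is $m+n$ times a polynomial in $1/\varepsilon$, $\ln(n\chi)$, and $\ln\ln(3/v)$, whatever the size of $X$.*

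**Proof.** If $|\Delta_{ij}|\le\eta|b_{ij}|$, then
$$\|X\Delta X^{-1}\|_2\le\eta\sqrt n\,\|XBX^{-1}\|_2\le\eta\sqrt n\,\chi\rho(B).$$
The Bauer–Fike theorem gives $\rho_\eta(B)\le(1+\eta\sqrt n\,\chi^2)\rho(B)$. Apply Theorem 5 with accuracy $\varepsilon/3$ and with $\eta=\varepsilon/(3\sqrt n\,\chi^2)$. □

**Remark 1.** The backward error also disappears for nonnegative $B$, because then $\rho_\eta(B)=(1+\eta)\rho(B)$.

**Remark 2.** When $G_B$ is strongly connected, the certificate for $B/t_+$ also supplies the balancing. For each complex $y$ with $|y|\ge\lambda$, it gives an explicit positive diagonal $X_y$ such that
$$\|X_yBX_y^{-1}\|_2\le enM\lambda,\qquad\|X_y(yI-B)^{-1}X_y^{-1}\|_2\le nM_2/\lambda.$$
The example of Section 2 shows that $X_y$ cannot in general be chosen independently of $y$.
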